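\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\negl}{O(\eta^\infty)}

\begin{document}
\title{Loss and return of states followed in temperature\\ in mixed spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spherical $3+4$-spin glass, the minimum of the Franz--Parisi potential that represents
a state prepared just below the dynamical temperature $T_d$ disappears on cooling. We prove
that in general mixtures such a loss need not be final, and that its pattern is arbitrary.
Given disjoint compact sets $A,B\subset[0,1)$, we construct a finite mixture in which, for
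preparation temperatures close enough to $T_d$, the potential at temperature $T_a>0$ has a
secondary minimum when $T_a/T_d\in A$ and is strictly increasing at positive overlaps when
$T_a/T_d\in B$. A loss, a return and a second loss already occur near $T_d$ in the $3+16$
model with equal couplings. We also prove a parity law: inside a phase with $k$ steps of
replica symmetry breaking, cooling moves an isolated minimum towards the reference
configuration if $k$ is even and away from it if $k$ is odd. All results are static, and use
the exact free energy with no restriction on the replica symmetry breaking scheme.
\end{abstract}

\section{Introduction}

Between the Kauzmann temperature $T_K$ and the dynamical temperature $T_d$, a mean-field glass
is described as a collection of many long-lived states. The usual static tool for tracking one
of them is the Franz--Parisi potential \cite{FP}. A reference configuration is drawn at
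equilibrium at a temperature $T_e$, and one computes the free energy $V(m)$, at a second
temperature $T_a$, of the configurations having overlap $m$ with it. A local minimum at $m>0$
represents the state. Following the state means following this minimum as $T_a$ varies
\cite{BFP,Capone,ZK}.

Sun, Crisanti, Krzakala, Leuzzi and Zdeborov\'a \cite{Sun} found a limit to this procedure.
In the spherical $3+4$ model with $T_e$ close to $T_d$, cooling first increases the overlap of
the minimum, which is replica symmetric (RS). The minimum then enters a phase with one step of
replica symmetry breaking (1RSB), recedes, and disappears on a reentrant spinodal line. They
regard this sequence as generic for two-term models with at most 1RSB. They ask what governs
the evolution once replica symmetry is broken, and they suggest temperature chaos as the
reason why the overlap decreases.

Later work has described the ferromagnetically biased spherical models, including their full
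RSB phases \cite{CL13}, and the dynamics started from equilibrium \cite{FFR,DS}. The potential
at $T_a=T_e$ has been used in proofs of shattering \cite{EMS,AES}. The reentrance of the
thermodynamic ferromagnetic boundary, a different line from the spinodal, is studied for Ising
spins in \cite{Nishimori,Pei}. We know of no earlier example in which a minimum lost on
cooling comes back, and of no result on the possible shapes of the spinodal line.

Here we determine how far the picture of a single spinodal temperature can fail for general
spherical mixtures. For a suitable finite mixture, and $T_e$ close enough to $T_d$, the
minimum is present and absent on any two prescribed disjoint compact sets of reduced
temperatures $T_a/T_d<1$ (Theorem~\ref{th:any}). The effect also occurs within the two-term
family: the spinodal line of the $3+16$ model with equal couplings touches $T_e=T_d$ at
exactly two temperatures (Theorem~\ref{th:316}). Finally, wherever the number of RSB steps is
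constant, its parity fixes the direction in which the minimum moves
(Theorem~\ref{th:parity}). Thus the decrease of the overlap seen in \cite{Sun} is a property
of an odd number of steps.

Section~\ref{sec:model} recalls the exact static solution. Section~\ref{sec:eq} reduces the
existence of a minimum near $T_d$ to a marginality condition. Section~\ref{sec:results}
contains the three theorems, and the Appendix gives the construction behind the first.

\section{The model and its static solution}\label{sec:model}

Let $\mathcal H$ be the centered Gaussian field on the sphere $|\sigma|^2=N$ with covariance
\[
\mathbb E\,\mathcal H(\sigma)\mathcal H(\sigma')=N\xi(\sigma\cdot\sigma'/N),\qquad
\xi(q)=\frac12\sum_{p\ge2}J_p^2q^p .
\]
A \emph{mixture} is such a $\xi$ with finitely many, and at least two, nonzero terms. Put
\[
f(q)=\frac{\xi'(q)}q,\qquad D(q)=(1-q)f(q),\qquad g(q)=\xi''(q)^{-1/2}.
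\]
The two transition temperatures are
\[
T_d^2=\max_{[0,1]}D,\qquad T_K^2=\sup_{0<q<1}\frac{\xi(q)}{-q-\ln(1-q)} .
\]
We call the mixture \emph{discontinuous} if $D$ has a unique maximizer $q_d$ and $q_d>0$. In
that case $T_K<T_d$. Indeed, the last ratio is the average of $D(s)$ over $[0,q]$ with weight
$s/(1-s)$, and its limits at $q=0$ and $q=1$ are $D(0)$ and $0$. The equation $D'(q_d)=0$
gives
\begin{equation}\label{eq:qd}
g(q_d)=\frac{1-q_d}{T_d}=\frac{T_d}{f(q_d)},\qquad g(q_d)^2\xi'(q_d)=q_d(1-q_d).
\end{equation}

\subsection{Solutions with any level of replica symmetry breaking}

Fix $b\in(0,1)$ and $T=1/\beta>0$. A probability measure $\mu$ with compact support in $[b,1)$
has the \emph{profile}
\[
\phi(q)=\beta\int\bigl(1-\max(q,s)\bigr)\,\mu(ds),\qquad b\le q\le1 .
\]
The profiles are exactly the continuous, concave, nonincreasing functions that equal
$\beta(1-q)$ near $1$. For $h\ge0$ and a continuous weight $w$, the Crisanti--Sommers
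functional \cite{CS} is
\[
\cJ(\phi)=h\phi(b)+\int_b^1\Bigl(w\phi+\frac1\phi-\frac T{1-q}\Bigr)dq .
\]
It is strictly convex. By Fubini's theorem, its derivative at $\phi$ in the direction of
another profile $\tilde\phi$ is $\beta\int G\,d(\tilde\mu-\mu)$, where
\[
G(s)=-h(s-b)+\int_b^s(s-q)\bigl(\phi(q)^{-2}-w(q)\bigr)dq .
\]
Call the global minimizers of $G$ on $[b,1)$ \emph{contact points}. Then
\begin{equation}\label{eq:opt}
\phi\text{ minimizes }\cJ\iff\text{every point of }\supp\mu\text{ is a contact point.}
\end{equation}
This is Talagrand's criterion \cite{Tal}. The solution is $k$-RSB if $\supp\mu$ has exactly
$k+1$ points, and RS means $k=0$.

Except in one step of the Appendix, $w=\xi''$. An affine map of $[b,1]$ onto $[0,1]$ then
gives the standard problem in an external field. We use two results of Jagannath and Tobasco
\cite[Section~1, Theorem~1.3 and Lemma~4.1]{JT}.
\begin{itemize}
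\item The functional extends to a strictly convex, lower semicontinuous functional of all
probability measures on $[b,1]$. Its unique minimizer is supported away from $1$.
\item \emph{Rule of signs.} For the minimizer, if $g''>0$ on $(s,t)$, then $[s,t]$ contains at
most two contact points. If $g''\le0$ on $[s,t]$ and $s,t$ are contact points, then all of
$[s,t]$ consists of contact points, so that $\phi=g$ there.
\end{itemize}
The minimizer depends continuously on $(b,h,T)$, weakly for $\mu$ and hence uniformly for
$\phi$. To see this, rescale to $[0,1]$. The functional is jointly lower semicontinuous by
Fatou's lemma, and is continuous in the parameters for each fixed measure supported away from
$1$. So every limit of minimizers is the minimizer.

Note also that $g''$ has the sign of the nonzero polynomial $3(\xi''')^2-2\xi''\xi''''$, and
so has finitely many zeros.

\subsection{The problem without field}

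When $h=0$, write $Y(b,T)=\phi(b)$ for the minimizer. In this case $b\in\supp\mu$. Otherwise,
with $q_0=\min\supp\mu$, the function $G'$ would be strictly concave on $[b,q_0]$ and zero at
both ends. This would give $G(q_0)>G(b)$, contradicting (\ref{eq:opt}). Hence
$G\ge0=G(b)=G'(b)$, and $G''(b)\ge0$ reads
\begin{equation}\label{eq:replicon}
Y(b,T)\le g(b).
\end{equation}
Equality means that the replicon eigenvalue at the \emph{smallest} overlap vanishes.

\section{Equations for the followed states when $T_K<T_e<T_d$}\label{sec:eq}

Let $\sigma^0$ be a Gibbs sample at $T_e>T_K$, and let $d\sigma$ be the uniform probability
measure on the sphere. For $0<m<1$ and $T_a>0$, the potential is the limit in probability
\[
V(m)=-\lim_{\delta\to0}\lim_{N\to\infty}\frac{T_a}N
\ln\int_{|\sigma\cdot\sigma^0/N-m|\le\delta}e^{-\mathcal H(\sigma)/T_a}\,d\sigma .
\]
It is given by the standard formula
\begin{equation}\label{eq:V}
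V(m)=-\frac{\xi(m)}{T_e}-\frac12\Bigl[\min\cJ+T_a\ln(1-m^2)\Bigr],
\qquad b=m^2,\quad h=\xi'(m^2),\quad T=T_a .
\end{equation}
We call this minimization the \emph{band problem}.

Let us recall where (\ref{eq:V}) comes from \cite{ZK,Sun,EMS,AES}. Planting $\sigma^0$ adds
$-N\xi(\sigma\cdot\sigma^0/N)/T_e$ to an independent copy of $\mathcal H$. On the band at
overlap $m$, that copy is a spherical model with covariance function
$\xi(m^2+(1-m^2)u)-\xi(m^2)$, plus a subextensive constant. The Crisanti--Sommers formula,
proved in \cite{Tal,Chen}, gives (\ref{eq:V}) in the planted model, and deviations have
exponentially small probability. Above $T_K$ the quenched and annealed free energies agree, so
these deviations are also unlikely without planting.

For the minimizer of the band problem at temperature $T$, define
\[
y(m,T)=\phi(m^2),\qquad \Theta(m,T)=f(m)\,y(m,T),\qquad S(T)=\sup_{0<m<1}\Theta(m,T).
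\]
None of these depends on $T_e$.

\begin{lemma}\label{lem:band}
The smallest overlap $q_0=\min\supp\mu$ of the band problem satisfies
\begin{equation}\label{eq:q0}
q_0-m^2=y^2\xi'(q_0),\qquad y=Y(q_0,T).
\end{equation}
Conversely, for $b\in(0,1)$ the equation $m^2=b-Y(b,T)^2\xi'(b)$ defines an $m\in(0,1)$, and
$y(m,T)=Y(b,T)$. Moreover,
\begin{equation}\label{eq:dV}
V'(m)=\frac{m}{T_e\,y(m,T_a)}\bigl(T_e-\Theta(m,T_a)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
In the band problem $G'(s)=\int_{m^2}^s\phi^{-2}-\xi'(s)$. This is negative at $m^2$, so
$q_0>m^2$ and $G'(q_0)=0$. Since $\phi=y$ on $[m^2,q_0]$, we get the first equation. The
restriction of $\phi$ to $[q_0,1]$ satisfies (\ref{eq:opt}) with $h=0$, which gives the
second.

For the converse, $m^2>0$ follows from (\ref{eq:replicon}) and $\xi'(b)<b\xi''(b)$. Extend the
minimizer on $[b,1]$ by a constant to $[m^2,b]$. Then $G'(b)=0$, and
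$G''=Y^{-2}-\xi''\ge0$ on $[m^2,b]$. So (\ref{eq:opt}) holds for the band problem.

Finally, fix $\mu$ and vary $m^2$ below $\min\supp\mu$. Then $\cJ+T\ln(1-m^2)$ is affine in
$m^2$, with slope $-1/\phi(m^2)$. By (\ref{eq:q0}), $q_0-m^2$ is locally bounded away from
zero. Thus the minimizers at two nearby values of $m$ are admissible for each other's problem.
The difference quotient of the bracket in (\ref{eq:V}) with respect to $m^2$ therefore lies
between the two values of $-1/y$. Continuity of $y$ gives (\ref{eq:dV}).
\end{proof}

Since $y\le(1-m^2)/T$, we have $\Theta\to0$ as $m\to1$. If $T_e<S(T_a)$, the potential
therefore has a local minimum in $(0,1)$, and we say that the state is \emph{present}. If
$T_e>S(T_a)$, then $V'>0$ on $(0,1)$, and the state is \emph{absent}. The curve $T_e=S(T_a)$
is the spinodal line of \cite{Sun}.

\begin{lemma}\label{lem:crit}
Let $\xi$ be a discontinuous mixture.
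\begin{itemize}
\item[(a)] Always $\Theta\le T_d$. If $\Theta(m,T)\to T_d$ along a sequence of pairs $(m,T)$,
then $m\to q_d$, $q_0\to q_d$ and $Y(q_0,T)\to g(q_d)$ along it.
\item[(b)] If $Y(q_d,T)=g(q_d)$, then $\Theta(q_d,T)=T_d$.
\item[(c)] If $T<T_d$ is close enough to $T_d$, then $S(T)>T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $r=m^2/q_0\in(0,1)$. The coefficients of $f$ are nonnegative, so the Cauchy--Schwarz
inequality gives $f(m)^2\le f(q_0)f(r)$. By (\ref{eq:q0}),
\[
\Theta^2=D(r)\,\frac{f(m)^2}{f(q_0)f(r)}\le T_d^2 .
\]
If $\Theta\to T_d$, then $r\to q_d$ and the fraction tends to $1$. Let $q$ be a limit point of
$q_0$. If $q=0$, the fraction tends to $c\,q_d^{\,i}/f(q_d)<1$, where $cq^i$ is the lowest
term of $f$. So $q>0$, and equality holds in the Cauchy--Schwarz inequality for the pair
$(q,q_d)$. Since $f$ has at least two terms, $q=q_d$. Thus $q_0\to q_d$, $m\to q_d$ and
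$y=\Theta/f(m)\to g(q_d)$.

(b) Apply the converse in Lemma~\ref{lem:band} with $b=q_d$, and use (\ref{eq:qd}).

(c) The largest root $q_e$ of $D=T^2$ in $(0,1)$ has $D'(q_e)<0$. Take $b$ slightly below
$q_e$, and let $\Gamma(s)=s(T^2-D(s))/(1-s)$. For $\mu=\delta_b$ and $h=0$ we have
$G'=\Gamma-\Gamma(b)\ge0$, so $Y(b,T)=(1-b)/T$. Put $\delta=D(b)/T^2-1>0$.
Lemma~\ref{lem:band} gives $m=b-(1-b)\delta/2+O(\delta^2)$. Since $(1-b)f'(b)\le f(b)$,
\[
\Theta(m,T)/T=(1+\delta)f(m)/f(b)\ge1+\delta/2+O(\delta^2)>1. \qedhere
\]
\end{proof}

Part (c) is the familiar fact that the state is present at $T_a=T_e$. By part (a), all
stationary points of $V$ in $(0,1)$ tend to $q_d$ as $T_e\uparrow T_d$, uniformly in $T_a$. In
this limit, a minimum that returns does so at the overlap of the original one.

\section{Results and discussion}\label{sec:results}

\subsection{Arbitrary patterns of loss and return}

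\begin{theorem}\label{th:any}
Let $A,B\subset[0,1)$ be disjoint compact sets. There are a discontinuous mixture and a
temperature $T_0\in(T_K,T_d)$ with the following property. For every $T_e\in(T_0,T_d)$ there
is an $m_*\in(0,1)$ such that, for all $T_a>0$,
\begin{itemize}
\item[(i)] if $T_a/T_d\in A$, then $V$ has a strict local minimum at $m_*$;
\item[(ii)] if $T_a/T_d\in B$, then $V'(m)>0$ for every $m\in(0,1)$.
\end{itemize}
\end{theorem}

We may increase $T_0$ so that all these temperatures $T_a$ lie below $T_e$. Interlacing sets
$A$ and $B$ then give any number of losses and returns along one cooling path. Taking
$A=[0,1/3]$ and $B=[1/2,0.99]$, for instance, gives a state that is lost within one per cent
of $T_d$, and is present again at all temperatures below $T_d/3$.

The theorem rests on the following construction, which is carried out in the Appendix.

\begin{proposition}\label{prop}
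For $A$ and $B$ as above, there are a discontinuous mixture, a closed interval
$\cN\subset(0,1)$ with $q_d$ in its interior, and an $\epsilon>0$ such that, for all $b\in\cN$
and $T>0$,
\[
Y(b,T)=g(b)\ \text{ if }T/T_d\in A,\qquad Y(b,T)\le g(b)-\epsilon/2\ \text{ if }T/T_d\in B.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:any}]
By Lemma~\ref{lem:crit}(a), the supremum of $\Theta(m,T)$ over $0<m<1$ and $T/T_d\in B$ is
smaller than $T_d$. Taking $T_0$ above it gives (ii).

Let $T_a/T_d\in A$. For $b\in\cN$ put $m(b)=(b-\xi'(b)/\xi''(b))^{1/2}$. Then $m(q_d)=q_d$ and
$(m^2)'=\xi'\xi'''/(\xi'')^2>0$. Lemma~\ref{lem:band} gives $\Theta(m(b),T_a)=f(m(b))g(b)$. So
on the interval $m(\cN)$, the function $\Theta$ is analytic in $m$ and independent of $T_a$.
By Lemma~\ref{lem:crit}, it equals $T_d$ at $q_d$ and is smaller at the right endpoint. Take
$T_0$ above this smaller value, and above $T_K$. Then $T_e-\Theta$ has an isolated zero $m_*$
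at which it passes from negative to positive values. Equation (\ref{eq:dV}) gives (i).
\end{proof}

\subsection{A return in the $3+16$ model}

The $3+16$ model is known from the work of Crisanti and Leuzzi on 2RSB phases \cite{CL07}. We
take $J_3=J_{16}$, in units where $\xi(q)=q^3+q^{16}$.

\begin{theorem}\label{th:316}
The mixture $q^3+q^{16}$ is discontinuous. There is a $T_*\in(0,T_d)$ such that
$S(T_*)=S(T_d)=T_d$, while $\sup_{\mathcal T}S<T_d$ for every compact set
$\mathcal T\subset(0,\infty)\setminus\{T_*,T_d\}$.

Consequently, if $T_d>T_1>T_*>T_2>0$ and $T_e<T_d$ is close enough to $T_d$, the state is
present at $T_a=T_e$, absent at $T_1$, present at $T_*$ and absent at $T_2$.
\end{theorem}

\begin{proof}
\emph{The dynamical point.} Here $D=3q(1-q)+16q^{14}(1-q)$ and
$D'=3-6q+16q^{13}(14-15q)$. We have $D'>0$ on $[0,0.5]$ and $D''<0$ on $[0.5,0.51]$. On
$[0.51,0.7]$ we have $D'\le3-6q+102q^{13}$, and this convex bound is negative at both ends.
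Cut $[0.7,1]$ at $0.78$, $0.84$ and $0.88$, and maximize the two terms of $D$ separately on
each piece. The resulting bounds are
\[
0.630+0.109,\qquad 0.515+0.223,\qquad 0.404+0.321,\qquad 0.317+0.407,
\]
all smaller than $0.75<D(1/2)$. So the maximizer is unique, with
\[
0.5<q_d<0.51,\qquad 0.75<T_d^2<0.751 .
\]
With $x=40q^{13}$, the function $g''$ is a positive multiple of $3-280x+224x^2$. It thus has
exactly two zeros on $(0,\infty)$, both simple. At $q_d$ we have $x<0.0064$, so
\begin{equation}\label{eq:lambda}
g''(q_d)>0,\qquad
\frac{(1-q_d)\xi'''(q_d)}{2\xi''(q_d)}=\frac{1-q_d}{2q_d}\,\frac{1+14x}{1+x}<0.55 .
\end{equation}
By Lemma~\ref{lem:crit} and the continuity of $Y$, it suffices to show that
$Y(q_d,T)=g(q_d)$ holds at $T_d$, at one lower temperature, and nowhere else.

\emph{Two marginal temperatures.} For $0<\kappa\le1$ put
\[
\ell_\kappa(q)=\frac{1-q_d-\kappa(q-q_d)}{T_d},\qquad
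G_\kappa(s)=\int_{q_d}^s(s-q)\bigl(\ell_\kappa^{-2}-\xi''\bigr)dq .
\]
Each line starts at $\ell_\kappa(q_d)=g(q_d)$, and $G_\kappa(s)$ is strictly increasing in
$\kappa$ for $s>q_d$. We have $G_1'(s)=s(T_d^2-D(s))/(1-s)>0$ on $(q_d,1)$. So $\ell_1$ is the
minimizer at $T=T_d$, and $Y(q_d,T_d)=g(q_d)$.

For $0.92\le\kappa<1$, direct integration gives
\begin{align*}
G_\kappa'(1)&=\frac{T_d^2}{(1-q_d)(1-\kappa)}-19+\xi'(q_d)>18.75-19+0.75>0,\\
G_\kappa(1)&=T_d^2\,\frac{-\kappa-\ln(1-\kappa)}{\kappa^2}-2+\xi(q_d)+q_dT_d^2 .
\end{align*}
In particular $G_{0.92}(1)<0.751\times1.9-2+0.133+0.384<0$. On the other hand,
(\ref{eq:lambda}) gives $G_{0.92}'''(q_d)>0$. So there is a $\delta>0$ such that $G_\kappa>0$
on $(q_d,q_d+\delta]$ for all $\kappa\ge0.92$.

The minimum of $G_\kappa$ over $[q_d+\delta,1]$ is continuous in $\kappa<1$ and negative at
$0.92$. It is positive for $\kappa$ near $1$, by compactness, because $G_\kappa$ increases to
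$G_1>0$. So it vanishes at some $\kappa_*\in(0.92,1)$. Let $q_1$ be the last zero of
$G_{\kappa_*}$. Since $G_{\kappa_*}\ge0$ and $G'_{\kappa_*}(1)>0$, we have $q_1<1$. Define
\[
T_*=\frac{1-q_1}{\ell_{\kappa_*}(q_1)}\in(0,T_d),\qquad
\phi(q)=\min\Bigl(\ell_{\kappa_*}(q),\frac{1-q}{T_*}\Bigr).
\]
This profile has support $\{q_d,q_1\}$. Its function $G$ satisfies $G\ge G_{\kappa_*}\ge0$ and
vanishes at both points. By (\ref{eq:opt}), $Y(q_d,T_*)=g(q_d)$.

\emph{No other temperature.} Suppose $Y(q_d,T)=g(q_d)$. If $\mu=\delta_{q_d}$, then $T=T_d$.
Otherwise, $q_d$ is isolated in $\supp\mu$ by (\ref{eq:lambda}) and the rule of signs. Let
$q'$ be the next point of the support. On $[q_d,q']$ we have $\phi=\ell_\kappa$ and
$G=G_\kappa$ for some $\kappa\in(0,1]$.

The sign of $G_\kappa''$ is that of $g-\ell_\kappa$. By Rolle's theorem, $g-\ell_\kappa$ has at
most four zeros on $(0,\infty)$, counted with multiplicity. On $[q_d,q']$ the function
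$G_\kappa$ is analytic and nonnegative, and it vanishes with its derivative at both ends. So
$g-\ell_\kappa$ is positive just inside both ends, and negative somewhere in between. This
accounts for two zeros. Two more lie in $(0,q_d]$, since $g-\ell_\kappa$ is positive near $0$
and just after $q_d$, and vanishes at $q_d$.

Hence $g>\ell_\kappa$ on $[q',1)$, and $G_\kappa>0$ on $(q',1)$. Thus $G_\kappa\ge0$ on
$[q_d,1)$, with last zero $q'$. Strict monotonicity in $\kappa$ forces $\kappa=\kappa_*$ and
$q'=q_1$. By concavity $\phi\le\ell_\kappa$, so $G>0$ beyond $q_1$. The support therefore ends
at $q_1$, and $T=(1-q_1)/\phi(q_1)=T_*$.
\end{proof}

For comparison, $g$ is strictly convex in the $3+4$ model. If $\phi(q_d)=g(q_d)$ there, then
$g-\phi$ is strictly convex and $G\ge0$ forces it to be positive beyond $q_d$. So
$\mu=\delta_{q_d}$ and $T=T_d$. The spinodal line touches $T_d$ only once, in agreement with
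\cite{Sun}.

\subsection{Evolution of the overlap: a parity law}

By (\ref{eq:dV}), the sign of $V'(m)$ depends on $T_a$ only through $y$. An increase of $y$
pulls the system towards the reference configuration.

\begin{theorem}\label{th:parity}
Fix any mixture, any $m\in(0,1)$, and an open interval of values of $\beta=1/T_a$.
\begin{itemize}
\item[(i)] Suppose the band problem is $k$-RSB throughout the interval, with overlaps
$q_0<\dots<q_k$. Then, except at finitely many $\beta$, the functions $y$ and $q_j$ are
differentiable and
\[
0<(-1)^k\,\frac{\partial\ln y}{\partial\ln\beta}<2^{-k},\qquad
(-1)^{k-j}\,\frac{\partial q_j}{\partial\beta}>0\quad(0\le j\le k).
\]
\item[(ii)] If $\supp\mu$ is infinite throughout the interval, then $y$ is constant on it.
\end{itemize}
\end{theorem}

Part (ii) is a form of the Parisi--Toulouse property \cite{PT}. For the explicit full RSB
solutions it can be read from the equations of \cite{CL13}, and we include it for
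completeness. Part (i) gives the sign and a bound on the size of the failure of this property
for finite $k$. Its proof resembles the classical argument for the alternation and geometric
growth of cubic splines that vanish at their knots \cite{BdB}.

\begin{proof}
(i) Write $\phi(q)=\sum_j\nu_j(1-\max(q,q_j))$, with $\nu_j>0$ and $\sum_j\nu_j=\beta$. The
function $G$ is built piecewise from rational functions and logarithms of $s$, $q_j$ and
$\nu_j$. Hence (\ref{eq:opt}) defines $q_j(\beta)$ and $\nu_j(\beta)$ in the real exponential
field. This structure is o-minimal \cite{Wilkie}: definable subsets of $\mathbb R$ are finite
unions of points and intervals, and definable functions of one variable are $C^1$ outside a
finite set \cite{vdD}. We work outside that set, and denote $\partial_\beta$ by a dot.

The function $\dot\phi$ equals $\dot y$ below $q_0$, is affine between consecutive overlaps,
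and equals $1-q$ above $q_k$. Put $z=\dot\phi/\phi$ and
$\Xi(s)=2\int_{m^2}^s\dot\phi\,\phi^{-3}dq$, so that $\partial_\beta G'=-\Xi$. Differentiating
the formula for $\phi$ and the equations $G'(q_j)=0$ and $G(q_j)=G(q_{j+1})$ gives
\begin{equation}\label{eq:lin}
\dot\phi(q_j^+)-\dot\phi(q_j^-)=\nu_j\dot q_j,\qquad
G''(q_j)\,\dot q_j=\Xi(q_j),\qquad
\int_{q_j}^{q_{j+1}}\Xi=0 .
\end{equation}

Suppose that $\Xi(q_j)>0$ and $z(q_j^-)>0$. Since $G''(q_j)\ge0$, the first two equations give
$\dot q_j>0$ and $z(q_j^+)>z(q_j^-)$. If $j<k$, the third equation gives
\begin{equation}\label{eq:neg}
\int_{q_j}^{q_{j+1}}(q_{j+1}-q)\,\dot\phi\,\phi^{-3}dq=-\tfrac12(q_{j+1}-q_j)\,\Xi(q_j)<0 .
\end{equation}
So the affine function $\dot\phi$ changes sign from positive to negative in this gap. Then
$\Xi$ starts positive, rises and falls. As its mean is zero, $\Xi(q_{j+1})<0$.

In the same gap use the increasing variable $v=1/\phi\in[v_j,v_{j+1}]$. The function $z$ is
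affine in $v$, and (\ref{eq:neg}) becomes $\int(v_{j+1}-v)\,z\,dv/v<0$. If $v_*$ is the zero
of $z$, then $z/v\ge z/v_*$ on the whole gap. Hence $\int(v_{j+1}-v)\,z\,dv<0$, which says
\[
z(q_{j+1}^-)<-2z(q_j^+).
\]
The same conclusions hold with all signs reversed.

If $\dot y\ne0$, both $\Xi(q_0)$ and $z(q_0^-)=\dot y/y$ have the sign of $\dot y$. By
induction, $\dot q_j$ and $z(q_j^+)$ have the sign of $(-1)^j\dot y$, and
$|z(q_j^+)|>2^j|\dot y|/y$. Since $z(q_k^+)=1/\beta$, all the stated inequalities follow.

It remains to show that the definable set $\{\dot y=0\}$ contains no interval. On such an
interval, $q_0$ is a continuous root of the fixed polynomial equation (\ref{eq:q0}), and so is
constant. Suppose that $j<k$, and that $q_j$ and $\phi|_{[m^2,q_j]}$ are constant in $\beta$.
Then $\Xi(q_j)=\dot\phi(q_j^+)=0$, and the third equation of (\ref{eq:lin}) forces
$\dot\phi=0$ in the next gap. There $G'$ is a fixed rational function. It is not identically
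zero, because $\xi''$ is a polynomial and the inverse square of a nonconstant affine function
is not. So its zero $q_{j+1}$ is constant too. We arrive at $\dot\phi(q_k^+)=0$, which
contradicts $\dot\phi(q_k^+)=1-q_k$.

(ii) Fix $\beta$. Some open interval free of zeros of $g''$ contains infinitely many points of
$\supp\mu$. By the rule of signs, $g''<0$ on it. Choose two of these points, and a point $u$
strictly between them. For $\tilde\beta$ close to $\beta$, the minimizer $\tilde\mu$ has
support near both points. By the rule of signs again, a neighborhood of $u$ consists of
contact points of both problems, and $\phi=\tilde\phi=g$ on it. The function equal to $\phi$
on $[m^2,u]$ and to $\tilde\phi$ on $[u,1]$ is then a profile at $\tilde\beta$ that satisfies
(\ref{eq:opt}). By uniqueness it is $\tilde\phi$. So $y$ is locally constant.
\end{proof}

\begin{corollary}
Fix $T_e>T_K$. Let $m(T_a)\in(0,1)$ be a continuous branch of local minima of $V$, each an
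isolated zero of $V'$. Suppose the branch lies in the interior of the $k$-RSB region of the
$(m,T_a)$ plane. On cooling, $m(T_a)$ strictly increases if $k$ is even, and strictly
decreases if $k$ is odd.
\end{corollary}

\begin{proof}
Let $k$ be even, and let $T'<T$ be close to $T$. By the theorem,
$\Theta(m(T'),T)<\Theta(m(T'),T')=T_e$. So the potential at temperature $T$ has positive slope
at $m(T')$, which means $m(T')>m(T)$. The inequalities are reversed if $T'>T$, and reversed
again if $k$ is odd.
\end{proof}

The cases $k=0$ and $k=1$ account for the rise and fall of the overlap observed in \cite{Sun}.
In a 2RSB phase the overlap rises again, although the state is fragmented further.

\section{Conclusion}

For general spherical mixtures, the limit of state following found in \cite{Sun} cannot be
described by one spinodal temperature, or by a bounded number of them. The potential can lose
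and regain its minimum on prescribed compact sets of reduced temperatures, and one return
occurs already in a two-term model. In particular, the absence of a minimum at one temperature
does not imply its absence at a lower one.

Our examples lie outside the class of models with at most 1RSB, so they do not contradict the
genericity claim of \cite{Sun}. They also require $T_e$ in a model-dependent window below
$T_d$, which may be very narrow. Three questions remain. (1) How wide can this window be?
(2) How does the largest number of returns grow with the number of terms in the mixture?
(3) Our statements concern the static potential only. Does a return have any counterpart in
the Langevin dynamics under slow cooling?

\section*{Appendix}

We prove Proposition~\ref{prop}. The idea is to start from a model in which $g$ is affine on
$[q_d,1]$ up to an exponentially small error. A small perturbation then decides whether
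(\ref{eq:replicon}) is an equality. The largest overlap moves to the right on cooling, so each
temperature window meets a new part of the perturbation. We choose that part to override the
earlier ones.

We may assume $A\cup B\ne\emptyset$. Choose disjoint closed intervals
$W_1,\dots,W_n\subset[0,1)$, listed from right to left, each labelled $A$ or $B$. Choose them
so that those labelled $A$ cover a neighborhood of $A$ in $[0,1)$, and likewise for $B$. Fix
$\rho>0$ and smooth functions $\chi_0,\dots,\chi_n\ge0$ on $\mathbb R$, with sum $1$, such
that $\chi_0=1$ on $[1-\rho,\infty)$ and, for $j\ge1$,
\[
\chi_j=1\ \text{within distance $\rho$ of }W_j,\qquad
\chi_i=0\ \text{on }[\min W_j-\rho,\infty)\ \text{for }i>j .
\]

Let $\eta>0$ be small. Constants may depend on the choices just made, but not on $\eta$, $b$ or
$T$. We write $\negl$ for a quantity that is $O(\eta^k)$ for every $k$. Put
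\begin{gather*}
\epsilon=\exp(-\eta^{-3/4}),\qquad R=1+\eta^2,\qquad \ell(q)=R-q,\qquad
\tau(q)=\frac{1-q}{\ell(q)}=1-\frac{\eta^2}{\ell(q)},\\
I=[1-8\eta,1],\qquad a=\frac R{1+2\eta}=1-2\eta+O(\eta^2),\qquad
\cN=[a-\sqrt\epsilon,\,a+\sqrt\epsilon\,].
\end{gather*}
On $I$ we have $\eta^2\le\ell\le9\eta$.

\paragraph{Step 1: the unperturbed model.}
We use a power series with bounded coefficients that is exponentially small near $1$; compare
the Littlewood-type problems of \cite{BEK}. The classical identities of Gauss and Jacobi read
\begin{gather*}
\theta(x):=1+2\sum_{j\ge1}(-1)^jx^{j^2}=\prod_{k\ge1}\frac{1-x^k}{1+x^k},\\
\theta(e^{-t})=2\sqrt{\pi/t}\,\sum_{j\ge0}e^{-\pi^2(j+1/2)^2/t}.
\end{gather*}
The first gives $1-\theta(x)\ge x$ on $[0,1)$. By the second, $\theta(q/R)$ and its first
three derivatives are $O(e^{-1/(5\eta)})$ on $I$, where $t\le9\eta$. This error is
$\epsilon\negl$. Define
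\[
\xi_0'(q)=\frac1R\Bigl[\frac x{1-x}-\frac{1-\theta(x)}4\Bigr],\qquad x=q/R .
\]
There is no constant term, and the coefficient of $q^k$ is at least $\frac12R^{-k-1}$ for each
$k\ge1$. Moreover, $\xi_0''=\ell^{-2}+\epsilon\negl$ in $C^2(I)$.

The corresponding function $D_0$ satisfies
\[
RD_0(q)=1-\frac{\eta^2}{\ell(q)}-\frac{(1-q)(1-\theta(x))}{4q}.
\]
To the left of $I$, this is at most $1-2\eta/R$. In $C^2(I)$ it equals $1-E+\epsilon\negl$,
where $E=\eta^2/\ell+(1-q)/(4q)$. One checks that
\begin{equation}\label{eq:E}
E''\ge\tfrac12,\qquad E'(a)=0,\qquad E(a)=\eta+O(\eta^2).
\end{equation}

\paragraph{Step 2: the perturbation.}
Fix a smooth function $\Psi$ that vanishes on $(-\infty,1]$, with $\Psi''>0$ on $(1,\infty)$
and $\Psi(8)\le1$. On $I$ define the convex functions
\[
\psi_0(q)=\Psi\Bigl(\frac{1-q}\eta\Bigr),\qquad
\lambda(q)=\frac{(q-1+\eta)_+}\eta,\qquad
\psi_j=\begin{cases}\psi_0+M^j\lambda&\text{if $W_j$ has label $A$,}\\
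M^j&\text{if $W_j$ has label $B$.}\end{cases}
\]
The constant $M$ is chosen next. For $b\in\cN$ put
\[
K_b\psi(s)=2\int_b^s(s-q)\,\psi(q)\,\ell(q)^{-3}dq .
\]
Let $s\ge1-\eta/4$. The range $q\le1-\eta/2$ contributes at most $C/\eta$ to $K_b1(s)$. The
remaining range contributes at least $c/\eta$, and $\lambda\ge1/2$ on it. So
$K_b\lambda(s)\ge c_0K_b1(s)$ for an absolute constant $c_0\in(0,1]$. Take $M=2/c_0$. Then
$K_b\psi_j\le2M^jK_b1\le K_b\psi_{j+1}$ at such $s$. Thus
\begin{equation}\label{eq:order}
K_b\psi_0\le K_b\psi_1\le\dots\le K_b\psi_n\quad\text{on }[1-\eta/4,1],
\qquad \psi_0\le\psi_j\quad\text{on }I .
\end{equation}

Define
\[
U_b=\sum_{j=0}^n\chi_j(\tau)\,K_b\psi_j,\qquad u_b=U_b'' .
\]
For $q\le1-\eta/4$ we have $\chi_0(\tau)=1$, so $U_b=K_b\psi_0$ and $u_b=2\psi_0\ell^{-3}$
there. In particular the kink of $\lambda$ plays no role, and $u_b$ is smooth on $I$.

The $k$th derivatives of $\chi_j(\tau)$ and $\psi_0$ are $O(\ell^{-k})$ on $I$. On
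$[1-\eta/4,1]$, those of $K_b\psi_j$ are $O(\ell^{-1-k})$. Also
$\partial_bK_b\psi(s)=-2(s-b)\psi(b)\ell(b)^{-3}$. Hence, on $I$,
\begin{equation}\label{eq:ub}
|u_b^{(k)}|\le C_k\,\ell^{-3-k},\qquad |u_b-u_a|\le C\eta^{-6}|b-a|=\negl .
\end{equation}

\paragraph{Step 3: a polynomial with positive coefficients.}
Substitute $q=1-8\eta\sin^2\vartheta$. Then $|\partial_\vartheta q|\le C\sqrt{\eta\ell}$, and
the higher derivatives are $O(\eta)$. Since $\ell\ge\eta^2$, this gives
$|\partial_\vartheta^iq|\le C_i\,\ell\,\eta^{-i/2}$ for all $i\ge1$. By (\ref{eq:ub}) and the
chain rule, the $k$th $\vartheta$-derivative of $u_a''(q)$ is $O(\eta^{-10-k/2})$.

Expand this even periodic function in the $\cos(2i\vartheta)$, and keep the terms with
$i\le d=\lceil\eta^{-2/3}\rceil$. The result is a polynomial in $q$ of degree at most $d$. The
error is $O(\eta^{-10-k/2}d^{1-k})=O(\eta^{k/6-11})$ for every $k\ge2$. Integrating twice, we
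obtain a polynomial $\Pi$ of degree at most $d+2$ with
\[
\|\Pi-u_a\|_{C^2(I)}=\negl .
\]
We have $|\Pi|\le C\eta^{-6}$ on $I$. Bernstein's bound for the growth of a polynomial off an
interval gives $|\Pi|\le C\eta^{-6}(C/\eta)^{d+2}$ on the complex unit disc. Since
$\eta^{-2/3}\ln(1/\eta)=o(\eta^{-3/4})$, Cauchy's estimates show that every coefficient of
$\Pi$ has modulus at most $\epsilon^{-1/10}$.

Take a Taylor polynomial $\widehat{\xi_0'}$ of $\xi_0'$ at $0$, of degree larger than $d+3$,
with error at most $\epsilon^2$ in $C^3[0,1]$. Define $\xi$ by $\xi(0)=0$ and
\[
\xi'(q)=\widehat{\xi_0'}(q)+\epsilon\int_0^q\Pi(s)\,ds .
\]
The coefficients of $\widehat{\xi_0'}$ of degrees $1,\dots,d+3$ are at least $1/4$, and they
change by at most $\epsilon^{9/10}$. So $\xi$ is a mixture.

Also $\|D-D_0\|_{C^2[0,1]}=O(\epsilon^{4/5})$. By Step 1 and (\ref{eq:E}), the maximum of $D$
is attained only in $I$, where $D$ is strictly concave. Hence $\xi$ is discontinuous, with
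\[
|q_d-a|=O(\epsilon^{4/5}),\qquad T_d=1+O(\eta).
\]
So $q_d$ is interior to $\cN$. For small $\eta$, every $T$ with $T/T_d\in A$ lies in a window
labelled $A$, and likewise for $B$. We record that
\begin{align}
\xi''&=\ell^{-2}+\epsilon u_b+\epsilon\negl&&\text{uniformly on $I$, for }b\in\cN,\label{eq:xi}\\
g&=\ell-\epsilon\psi_0+\epsilon\negl&&\text{in }C^2[1-8\eta,\,1-\eta/4].\label{eq:g}
\end{align}

\paragraph{Step 4: an exact minimizer for a nearby weight.}
Fix $b\in\cN$ and $T\in W_j$ with $T>0$. On $[b,1]$ put
\[
L=\ell-\epsilon\psi_j,\qquad \phi_*=\min\Bigl(L,\frac{1-q}T\Bigr),\qquad
w_*=L^{-2}-\epsilon\,(K_b\psi_j-U_b)'' .
\]
Since $L^{-2}=\ell^{-2}+2\epsilon\psi_j\ell^{-3}+O(\epsilon^2\eta^{-8})$, equation
(\ref{eq:xi}) gives $w_*=\xi''+\epsilon\negl$.

The function $L$ is positive and concave, with slope $-1+\negl$, while $T\le\max W_1<1$. So
$\phi_*$ is a profile, and its two branches cross at a single point $q_*$. There
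$\tau(q_*)=TL/\ell\le T$ and $\tau(q_*)=T+\negl$, so $q_*>1-\eta/4$. The support of the
measure of $\phi_*$ is $\{b,q_*\}$ for label $B$, and $[b,1-\eta]\cup\{q_*\}$ for label $A$.

Let $G_*$ be the function $G$ for $\phi_*$, with weight $w_*$ and $h=0$. On $[b,q_*]$,
\[
G_*=\epsilon\,(K_b\psi_j-U_b).
\]
Only the indices $i\le j$ contribute to $U_b$ on this interval, so $G_*\ge0$ there by
(\ref{eq:order}). The function $G_*$ vanishes at $b$ and on a left neighborhood of $q_*$. For
label $A$ it also vanishes on $[b,1-\eta]$. Beyond $q_*$,
\[
G_*''=\phi_*^{-2}-L^{-2}+\epsilon\,(K_b\psi_j-U_b)'' .
\]
Where $\tau\ge T-\rho$, the last term is zero and $G_*''\ge0$. Where $\tau<T-\rho$, we have
$\phi_*=\ell\tau/T\le(1-\rho)\ell$, so $G_*''\ge\rho\ell^{-2}-\negl>0$. Thus $G_*\ge0$
everywhere, and $G_*=0$ on the support. By (\ref{eq:opt}), $\phi_*$ is the minimizer for the
weight $w_*$.

Let $\phi$ be the minimizer for the true weight $\xi''$, with $h=0$. Both profiles are at most
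$1$, by (\ref{eq:replicon}) and (\ref{eq:g}). Adding their first-order optimality inequalities
gives
\[
2\int_b^1(\phi-\phi_*)^2\le\int_b^1(\phi_*^{-2}-\phi^{-2})(\phi-\phi_*)
\le\int_b^1(w_*-\xi'')(\phi-\phi_*).
\]
Therefore, uniformly in $b$ and $T$,
\begin{equation}\label{eq:L2}
\|\phi-\phi_*\|_{L^2[b,1]}=\epsilon\negl .
\end{equation}

\paragraph{Step 5: the value at the left endpoint.}
Suppose $W_j$ has label $A$. The interval $[b,1-3\eta/2]$ has length at least $\eta/3$, and on
it $\phi_*=\ell-\epsilon\psi_0$ with $\psi_0''\ge c\eta^{-2}$. So on this interval $\phi_*$ is
at $L^2$ distance at least $c\,\epsilon\sqrt\eta$ from every affine function. By
(\ref{eq:L2}), $\phi$ is not affine there, and $\supp\mu$ contains a point
$s\in(b,1-3\eta/2)$. Both $b$ and $s$ are contact points, and $g''<0$ on $[b,s]$ by
(\ref{eq:g}). The rule of signs gives $Y(b,T)=g(b)$.

Suppose $W_j$ has label $B$. Then $\phi_*$ is affine on $[b,b+\eta]$, so $v=\phi-\phi_*$ is
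concave there. Hence $v(b)\le2v(b+t)-v(b+2t)$ for $0\le t\le\eta/2$. Averaging over $t$ and
using (\ref{eq:L2}) gives $v(b)\le\epsilon\negl$. Since $M^j\ge2$ and $\psi_0\le1$, equation
(\ref{eq:g}) yields, for small $\eta$,
\[
Y(b,T)\le\ell(b)-2\epsilon+\epsilon\negl\le g(b)-\epsilon/2 .
\]
This proves Proposition~\ref{prop}.\hfill$\square$

\end{document}
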